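# Plausibility Is Cheaper than Belief When One May Not Subtract

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kennes and Smets showed that additions alone produce the belief function on a frame of $n$ elements in $n2^{n-1}-n$ steps, and in no fewer. Their bound survives multiplication by positive constants. We ask what the plausibility function costs in that setting. With additions and multiplications by positive rational constants, $2^n n^{1/2+o(1)}$ operations suffice, and $0.27\cdot 2^n\sqrt n$ additions are necessary for large $n$. After Dempster's rule the gap between the two functions is exponential. With additions, multiplications and non-negative constants, the belief function of a combination needs $3^{n-1}$ multiplications, while its plausibility function takes $O(2.9^n)$ operations. Both algorithms use fractional constants, and the case of additions alone is left open.

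## 0. Introduction and motivations

Let $\Omega$ be a set of $n$ elements, and let $m:\wp\Omega\to\mathbf R$ give a mass to each subset. Dempster-Shafer theory [Shafer 76] derives from $m$ its belief, commonality and plausibility functions:

$$\mathrm{bel}(A)=\sum_{\emptyset\ne X\subseteq A}m(X),\qquad Q(A)=\sum_{X\supseteq A}m(X),\qquad \mathrm{Pl}(A)=\sum_{X\cap A\ne\emptyset}m(X).$$

[Kennes & Smets 90] give fast algorithms for the first two, optimal among algorithms that only add (see also [Kennes 92]). They reach the third from $Q$ by an alternating sum. Yet $\mathrm{Pl}$ is a plain sum of masses too: it is the Möbius transform of the graph $\{(X,A)\mid X\cap A\neq\emptyset\}$. This graph is not an order, so their optimality theorem does not apply to it.

*What does plausibility cost if one may not subtract?* The restriction is natural, since cancellation can destroy a small plausibility. The identity $\mathrm{Pl}(A)=\mathrm{bel}(\Omega)-\mathrm{bel}(\Omega-A)$ suggests that the answer is the same as for belief. We show that it is not, once positive weights are allowed.

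The first section defines positive M-algorithms. The second computes the Möbius transform quickly and without subtraction, at the price of adding a huge multiple of the total mass to every output. The third section holds the main new idea: for plausibility this shift can be removed, at a cost logarithmic in its size. This gives a positive algorithm with $2^nn^{1/2+o(1)}$ operations. The fourth section shows that the exponent $1/2$ is optimal, and that belief and commonality gain nothing from positive weights. The fifth treats Dempster's rule.

The best subtraction-free bounds we know of are $O(n2^n)$ for plausibility and $O(3^n)$ for the plausibility of a combination. Both follow by the method of [Yates 37]. When addition is replaced by Boolean OR, the plausibility matrix is known to be easier than the belief matrix [Boyar & Find 13], but those circuits count a mass many times. The algorithm of [Kulikov et al. 19] for matrices with few zeros gives only $O(3^n)$ for plausibility.

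With subtraction the picture changed recently. [OpenAI 26] broke the $N\log N$ barrier for the Fourier transform. [Tomar 26, Theorem E(a)], building on further preprints, obtains $2^nn^{1/2+o(1)}$ operations for the Möbius transform over any field. We claim no novelty for such a bound. We prove the version we need because we must also control the weights along paths. Simulating subtraction under a large shift is the idea of [Hrubeš 20], and it rests on the splitting into positive and negative parts of [Valiant 80].

Throughout, the masses are independent variables, and only arithmetic operations are counted.

## 1. Positive M-algorithms

### 1.1 Cost and size

**Definition 1.** An *M-algorithm* is a sequence of weighted graphs $S_0\to S_1\to\dots\to S_k$, in which each vertex receives the weighted sum of the values of its predecessors. It is *positive* if all its arrows have positive weight. A vertex with $j\ge1$ incoming arrows performs $j-1$ additions, and an arrow of weight other than 1 performs a multiplication. The *cost* is the number of additions.

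It is convenient to forget the layers.

**Definition 2.** A *network* is an acyclic weighted graph with designated sources as inputs and designated sinks as outputs. The weight of a path is the product of the weights of its arrows. The network computes the matrix whose entry (output, input) is the total weight of the paths between them. Its *size* is its number of arrows. Its *gain* is the maximum, over the outputs, of the sum of the absolute weights of all paths from the inputs to that output. For a non-negative matrix $F$, let $L(F)$ be the least size of a network with positive weights computing $F$.

Inserting identity arrows turns a network of size $s$ into an M-algorithm with at most $s$ additions and $s$ multiplications.

We write $J$ for an all-ones matrix of the appropriate shape, and use the following facts freely.

- Sizes add under sums, products and assembly from blocks.
- Gains are subadditive under sums and submultiplicative under products.
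- $L$ does not increase under transposition, positive scaling or passage to a submatrix.
- $L(F\otimes \mathrm{Id}_N)\le N\,L(F)$.
- A non-negative $a\times b$ matrix of rank one has $L\le a+b$.
- $L(J-\mathrm{Id}_N)=O(N)$, by prefix and suffix sums.

Subsets are identified with words of $n$ bits. Three matrices will be used:

$$Z(B,X)=[X\subseteq B],\qquad D_n(A,X)=[X\cap A=\emptyset],\qquad P_n=J-D_n .$$

Thus $\mathrm{Pl}=P_nm$, and $D_n$ is $Z$ with its rows permuted. Also $D_{a+b}=D_a\otimes D_b$.

### 1.2 Transforms read by an automaton

**Lemma 1.** Let $F(Y,X)\geq 0$ be a function of the final state of a deterministic automaton with $q$ states that reads $(Y_1,X_1),\dots,(Y_k,X_k)$. The transitions may depend on the position. Then $L(F)=O(qk2^k)$.

*Proof.* Rewrite $X$ into $Y$ one bit at a time. A vertex consists of a step number, the current word and the current state. Two arrows leave it, one for each value of the next bit of $Y$. Final arrows carry the value of $F$. Each pair $(Y,X)$ follows a single path. ∎

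In particular $L(P_n)=O(n2^n)$.

### 1.3 Small and large sets

The next lemma combines trimming [Björklund et al. 08] with the cycle lemma [Dvoretzky & Motzkin 47]. Let $Z_{b,a}$ be the block of $Z$ with rows of cardinality $b$ and columns of cardinality $a$.

**Lemma 2.** Let $0\le\ell<n/2$, and let $\nu$ be the number of sets of at most $\ell$ elements. If $a,b\in[0,\ell]\cup[n-\ell,n]$, then $L(Z_{b,a})$ and $L(J-Z_{b,a})$ are $O(n^2\nu)$.

*Proof.* Complement the row sets or the column sets if they are large. We may then assume that $a,b\le\ell$. The entry $(Y,X)$ depends only on whether a certain pair of bits occurs among the $(Y_i,X_i)$, which two states can detect in any reading order.

Put $\sigma(j)=\sum_{i\le j}(Y_i-X_i)$ for $0\le j\le n$. Given $s\in[0,n]$, rewrite $X$ into $Y$ in the order $s+1,\dots,n,1,\dots,s$. The successive sets have cardinalities

$$a+\sigma(j)-\sigma(s)\quad(s\le j\le n),\qquad\text{then}\qquad b+\sigma(j)-\sigma(s)\quad(0\le j\le s),$$

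where the last set of the first list is the first set of the second. Hence $s$ is the first point at which $\sigma$ is maximal if and only if the cardinalities of the first list are at most $a$, and those of the second list with $j<s$ are less than $b$.

For each $s$, take the network of Lemma 1 in this order. Keep only the vertices that satisfy these conditions, with inputs of cardinality $a$ and outputs of cardinality $b$. What remains has size $O(n\nu)$. The path of each pair $(Y,X)$ survives for exactly one $s$, so we add the $n+1$ networks. ∎

## 2. The Möbius transform with a shift

### 2.1 The Hasse graph with few arrows

Negative weights are allowed in this subsection. We pair orthogonality modulo 2 with low rank over the reals, and we borrow coordinates that hold other data. Both devices appear in [OpenAI 26], whose triples are the case $p=2$ of the following construction of [Frankl & Wilson 81].

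**Lemma 3.** For every $\delta>0$ there is a constant $C$ with the following property. For every $d\geq1$ there are $r,\rho\le Cd^\delta$, vectors $u_1,\dots,u_d\in\mathbf F_2^r$, and rationals $\alpha_{\kappa i}\in\{0,1\}$ and $\beta_{\kappa j}\in[-C,C]$ such that the numbers $\mu_{ij}=\sum_{\kappa=1}^{\rho}\alpha_{\kappa i}\beta_{\kappa j}$ satisfy:

(1) $\mu_{ii}=1$ and $\langle u_i,u_i\rangle=1$;

(2) if $i\ne j$, then $\mu_{ij}=0$ or $\langle u_i,u_j\rangle=0$.

*Proof.* Let $p\ge2$ be a power of two with $1/(p+1)\le\delta$. Choose distinct sets $S_1,\dots,S_d$ of $p^2-1$ points in a ground set of $h=O(d^{1/(p^2-1)})$ points. Let $u_i$ be the indicator of the $(p-1)$-subsets of $S_i$.

With $z=\#(S_i\cap S_j)$ we have $\langle u_i,u_j\rangle=\binom z{p-1}\bmod 2$. By Lucas's theorem this is 1 exactly when $z\equiv-1\pmod p$.

Let $\pi(z)=\sum_{e<p}c_e\binom ze$ be the polynomial that vanishes at $p-1,2p-1,\dots,p^2-p-1$ and equals 1 at $p^2-1$. Let $\kappa$ run over the sets of fewer than $p$ points, and put

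$$\alpha_{\kappa i}=[\kappa\subseteq S_i],\qquad \beta_{\kappa j}=c_{\#\kappa}[\kappa\subseteq S_j].$$

Then $\mu_{ij}=\pi(z)$, which gives (1) and (2). Finally $r,\rho=O(h^{p-1})=O(d^{1/(p+1)})$. ∎

Let $\tau_i$ be the operator that flips the $i$th bit of the argument of a function.

**Lemma 4.** For every $\varepsilon>0$ there is a constant $C$ such that, for all $k\ge1$ and $\lambda\in[-1,1]^k$, the operator $\sum_{i\le k}\lambda_i\tau_i$ on $\mathbf F_2^{2k}$ has a network with at most $Ck^\varepsilon$ arrows per point and gain at most $2^{Ck^\varepsilon}$.

After a change of basis, the same bounds hold for any $k$ linearly independent translations of a space of dimension at least $2k$.

*Proof.* Call $\theta>0$ *admissible* if the statement holds for $\varepsilon=\theta$. Clearly 1 is admissible. We show that if $\theta\le1$ is admissible and $0<\delta<1$, then so is $\theta/(1+\theta)+3\delta$. The infimum of the admissible numbers is then 0. Small $k$ are absorbed in $C$, so let $k$ be large.

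Put $d=\lceil k^{1/(1+\theta)}\rceil$, $f=\lceil k^{\theta/(1+\theta)}\rceil$ and $V=\mathbf F_2^f$, and apply Lemma 3. Then $k\le df$ and $df+rf\le2k$. Give weight zero to the coordinates $k+1,\dots,df$. Write the first $df+rf$ coordinates as $(x,\eta)\in V^d\times V^r$. The others play no part.

For $u\in\mathbf F_2^r$ and $y\in V$, put $u\cdot\eta=\sum_su_s\eta_s\in V$ and $u\otimes y=(u_1y,\dots,u_ry)\in V^r$. Consider three kinds of involutions, identified with their matrices:

- $a_i$ adds $u_i\cdot\eta$ to $x_i$;
- $b_{j,y}$ adds $u_j\otimes y$ to $\eta$;
- $g$ adds $\sum_ju_j\otimes x_j$ to $\eta$.

The $a_i$ commute with one another. The product $a_ib_{j,y}a_i$ adds $u_j\otimes y$ to $\eta$ and $\langle u_i,u_j\rangle y$ to $x_i$. So $a_i$ commutes with $b_{j,y}$ when $\langle u_i,u_j\rangle=0$, while $g\,a_jb_{j,y}a_j\,g$ adds $y$ to $x_j$ and changes nothing else.

Let $b_j=\sum_y\lambda_{j,y}b_{j,y}$, where $y$ runs over the standard basis of $V$ and $\lambda_{j,y}$ is the weight of the corresponding coordinate of $x_j$. Our operator is $g\big(\sum_ja_jb_ja_j\big)g$.

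Write $[a,b]=ab-ba$. The double commutator $[a_l,[a_i,b_j]]$ vanishes if $a_i$ or $a_l$ commutes with $b_j$. For $l=i=j$ it equals $2b_j-2a_jb_ja_j$. Multiply it by $\mu_{lj}\mu_{ij}$ and sum over $l,i,j$. By Lemma 3 only the terms $l=i=j$ remain, so

$$\sum_ja_jb_ja_j=\sum_jb_j-\frac12\sum_{\kappa,\kappa'}[A_{\kappa'},[A_\kappa,B_{\kappa\kappa'}]],\tag{1}$$

where $A_\kappa=\sum_i\alpha_{\kappa i}a_i$ and $B_{\kappa\kappa'}=\sum_j\beta_{\kappa j}\beta_{\kappa'j}b_j$.

For fixed $\eta$, the operator $A_\kappa$ is a sum of at most $d$ independent translations of $V^d$, plus at most $d$ times the identity. Since $f\ge2$ and $\theta$ is admissible, it takes $O(d^\theta)=O(f)$ arrows per point, with gain $2^{O(f)}$.

The operators $B_{\kappa\kappa'}$ and $\sum_jb_j$ are convolutions in $\eta$ whose coefficients have absolute sum $O(df)$. Two ordinary Walsh-Hadamard transforms and a diagonal matrix compute each of them with $O(rf)$ arrows per point and gain $O(2^{rf}df)$.

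The right side of (1) is a sum of $O(\rho^2)$ products of at most three such operators. It takes $O(\rho^2rf)=O(d^{3\delta}f)$ arrows per point, with gain $2^{O(d^\delta f)}$. This proves the claim. ∎

Let $U$ be the matrix of the non-reflexive Hasse graph of $\wp\Omega$: $U(B,X)=1$ when $B$ is $X$ with one element added.

**Corollary 1.** For every $\varepsilon>0$, the matrix $U$ has a network of size $O(n^\varepsilon2^n)$ and gain $2^{O(n^\varepsilon)}$.

*Proof.* Apply Lemma 4 to three groups of at most $n/2$ coordinates to obtain $H=\sum_{i\le n}\tau_i$. If $\Pi_e$ projects onto the sets of cardinality $e$ modulo 3, then $U=\sum_{e \bmod 3}\Pi_{e+1}H\Pi_e$. ∎

### 2.2 Hiding the signs under a shift

**Lemma 5.** Let $F$ have a network of size $s$ and gain at most $W$. Let $R$ have entries in $[0,1]$, with $FR$ defined and all dimensions at most $N$. Then

$$L(WJ\pm FR)\le4s+L(R)+L(J-R)+O(N).$$

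*Proof.* Write $F=F^+-F^-$, where $F^+$ sums the weights of the positive paths and $F^-$ the absolute weights of the negative paths. Doubling each vertex to record the sign gives $L(F^\pm)\le2s$. Now

$$WJ+FR=F^+R+F^-(J-R)+(WJ-F^-J).$$

The last matrix is non-negative and constant along each row. For the other sign, exchange $F^+$ and $F^-$. ∎

**Theorem 1.** For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge1$ and $W\ge2^{Cn^{1/2+\varepsilon}}$,

$$L(WJ\pm D_n)\le Cn^{1/2+\varepsilon}2^n .$$

*Proof.* We may work with $Z$ and assume $n$ large. Put $w=\lceil2\sqrt{n\ln n}\,\rceil$ and $\ell=\lfloor n/2\rfloor-w$. Call a set *small* if it has at most $\ell$ elements, *large* if it has at least $n-\ell$, and *middle* otherwise. Hoeffding's inequality gives $\nu\le2^n/n^8$. We cut $WJ\pm Z$ into four parts.

*Middle rows.* For $0\le s\le2w$ define a matrix $R_s$, with entries in $[0,1]$, by

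$$R_s(Y,X)=\begin{cases}1/s!&\text{if }Y=X\text{ is middle},\\[2pt] \dfrac{(\ell-\#X)!}{(\ell+s-\#X)!}&\text{if }X\subseteq Y\text{ and }\#Y=\ell,\\[2pt] 0&\text{otherwise.}\end{cases}$$

We claim that $Z=\sum_{s=0}^{2w}U^sR_s$ on the middle rows. Recall that $U^s(B,Y)=s!$ if $B$ is $Y$ with $s$ elements added, and is 0 otherwise. So both sides vanish unless $X\subseteq B$. Suppose that $X\subseteq B$, with $\#X=a$ and $\#B=b$, and note that $b-\ell\le2w$. If $X$ is middle, only $s=b-a$ contributes, and it gives 1. If $X$ is small, only $s=b-\ell$ contributes, and it gives

$$\binom{b-a}{\ell-a}(b-\ell)!\,\frac{(\ell-a)!}{(b-a)!}=1 .$$

Let $F$ consist of the middle rows of $(\mathrm{Id},U,\dots,U^{2w})$, and let $R$ be the column of blocks $R_s$. By Horner's rule and Corollary 1, $F$ has a network of size $O(wn^{\varepsilon/2}2^n)$ and gain $2^{O(wn^{\varepsilon/2})}$.

The non-zero blocks of $R_s$ are $\gamma\,\mathrm{Id}$ on the middle sets and $\gamma Z_{\ell,a}$ for $a\le\ell$, with various $\gamma\in[0,1]$. Since $J-\gamma G=(1-\gamma)J+\gamma(J-G)$, Lemma 2 gives

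$$L(R_s)+L(J-R_s)=O(2^n+n^3\nu)=O(2^n).$$

As $wn^{\varepsilon/2}=O(n^{1/2+\varepsilon})$, Lemma 5 settles the middle rows.

*Large rows, middle columns.* We have $Z(B,X)=Z(\Omega-X,\Omega-B)$. So this part is the transpose of a submatrix of the first.

*Small rows, middle columns.* Here $Z=0$.

*Neither rows nor columns middle.* Use $WJ-Z=(W-1)J+(J-Z)$ for the minus sign. Lemma 2, applied to each pair of cardinalities, gives size $O(n^4\nu)=O(2^n)$. ∎

## 3. The fast plausibility transform

We want $WJ-D_n$ for $W=1$, and Theorem 1 gives it only for huge $W$. We close this gap by setting aside a few short blocks of coordinates. A term that is constant along one of these blocks is nearly free. Modulo such terms, each block halves the weight of the hard part.

**Theorem 2.** Let $n\ge2$, $c=\lceil\log_2n\rceil$ and $t\ge1$, and suppose that $n'=n-(t+2)c\ge1$. With $W=2^{t-1}+1$,

$$L(P_n)\le O(tc\,2^n)+2^{n-n'}\big(L(WJ+D_{n'})+L(WJ-D_{n'})\big).$$

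*Proof.* Cut the coordinates into $t+2$ blocks of length $c$ and a rest of length $n'$. On one block write $D=D_c$, $P=P_c$ and $S=D-P$. The entries of $S$ are $\pm1$, and $D=(J+S)/2$.

Call a matrix on $k\le n$ coordinates *flat* if, up to the order of the coordinates, it is $J\otimes G$, where $J$ occupies one block and $G\ge0$ is read by an automaton with $O(1)$ states. To apply it, sum over that block, apply $G$, and copy the results. By Lemma 1 this takes $O(2^k+k2^{k-c})=O(2^k)$ arrows.

*Step 1: removing the zeros.* Let $D'=D_{n-2c}$ act on all but the first two blocks. Then

$$P_n=\tfrac12(J\otimes D+D\otimes J)\otimes(J-D')+P\otimes P\otimes J+\tfrac12(P\otimes D+D\otimes P)\otimes(J+D').\tag{2}$$

To check this, count in how many of the first two blocks $X$ meets $A$. If in none, both sides equal $1-D'$ at this entry. If in one, the right side is $\frac12(1-D')+\frac12(1+D')=1$. If in both, only the middle term remains, and it is 1.

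The first two terms of (2) make up three flat matrices. Lemma 1 on $2c$ coordinates handles the first factor of the last term. Hence

$$L(P_n)\le O(c2^n)+4^c\,L(J+D').\tag{3}$$

*Step 2: enlarging the shift.* Write $D'=D^{\otimes t}\otimes D_{n'}$ and put

$$K_j=S^{\otimes(j-1)}\otimes J\otimes D^{\otimes(t-j)}\otimes D_{n'}\qquad(1\le j\le t).$$

Substituting $D=(J+S)/2$ in one block after another gives

$$D'=\sum_{j=1}^t2^{-j}K_j+2^{-t}S^{\otimes t}\otimes D_{n'}.$$

The entries of $K_j$ lie in $\{0,1,-1\}$, and $K_1\ge0$. Since $\sum_{j=2}^t2^{-j}+2^{-t}W=1$, we obtain

$$J+D'=\tfrac12K_1+\sum_{j=2}^t2^{-j}(J+K_j)+2^{-t}\big(WJ+S^{\otimes t}\otimes D_{n'}\big).\tag{4}$$

The matrices $K_1$ and $J+K_j$ are flat. Their automaton remembers the sign so far, whether the current block has shown a common element, and whether a disjointness factor has vanished.

For the last term, let $E_\pm=(J\pm S^{\otimes t})/2$. These are matrices of zeros and ones read by a four-state automaton, and

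$$WJ+S^{\otimes t}\otimes D_{n'}=E_+\otimes(WJ+D_{n'})+E_-\otimes(WJ-D_{n'}).$$

Thus (4) and Lemma 1 give

$$L(J+D')\le O(tc\,2^{n-2c})+2^{tc}\big(L(WJ+D_{n'})+L(WJ-D_{n'})\big).$$

Together with (3), this proves the theorem. ∎

**Theorem 3.** For every $\varepsilon>0$, some positive M-algorithm with rational weights computes $m\mapsto\mathrm{Pl}$ with $O(2^nn^{1/2+\varepsilon})$ additions and multiplications.

*Proof.* Assume $\varepsilon<1$ and $n$ large. Let $C$ be the constant of Theorem 1 for $\varepsilon/2$, and apply Theorem 2 with $t=\lceil Cn^{(1+\varepsilon)/2}\rceil+1$. Then $tc=o(n)$, and $W$ is large enough for Theorem 1 on $n'$ coordinates. The total size is $O(2^nn^{(1+\varepsilon)/2}\log n)$. Every weight used in the constructions is rational. ∎

## 4. Optimality

A positive M-algorithm of cost $s$ can be written as a list of at most $s$ linear forms. Each is $\alpha u+\beta v$, where $\alpha,\beta>0$ and $u,v$ are inputs or earlier forms. Each non-zero output is a positive multiple of an input or of a listed form.

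We first check that weights do not affect the lower bound of [Kennes 92].

**Theorem 4.** A positive M-algorithm has cost at least $n2^{n-1}-n$ if it computes $\mathrm{bel}$, and at least $n2^{n-1}$ if it computes $Q$.

*Proof.* Label each input and each form by the union of the sets whose masses occur in it. Nothing cancels, so labels can only grow along the computation.

Fix $Y$ with $\#Y\ge2$, and suppose that $g$ listed forms of label $Y$ are used to compute $\mathrm{bel}(Y)$. All but the last are operands of another of them. So at most $g+1$ of their $2g$ operands come from outside these forms. Among those operands are the input $m(Y)$ and, for each $y\in Y$, one of label $Y-\{y\}$, through which $m(Y-\{y\})$ arrives. Hence $g\ge\#Y$. Summing over $Y$ gives the first bound.

For $Q$, complement all sets. The mass indexed by $\emptyset$ now occurs, so the argument also covers $\#Y=1$. ∎

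For plausibility we use the determinant method of [Morgenstern 73]. It gives a bound of the same order for $Z$ when the scalars are bounded [Tomar 26, Remark 5.6]. In a positive algorithm the scalars can always be made bounded.

**Theorem 5.** For large $n$, every positive M-algorithm computing $\mathrm{Pl}$ has cost at least $0.27\cdot2^n\sqrt n$.

*Proof.* Rescale each listed form so that its largest coefficient is 1. As nothing cancels, every step now has $\alpha,\beta\le1$. Each non-zero row of $P_n$ is an input or a rescaled form.

Start from the identity matrix and append the forms as rows. By multilinearity each new row at most doubles the largest absolute value of a minor. So every minor of $P_n$ has absolute value at most $2^s$.

Let $\varphi=(1+\sqrt5)/2$. The singular values of $D_n$ are $\varphi^{n-2j}$, with multiplicity $\binom nj$. Let $k$ be the number of them that exceed 1. Since $J$ has rank one, Weyl's inequality gives $\sigma_i(P_n)\ge\sigma_{i+1}(D_n)$. Therefore

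$$\prod_{i<k}\sigma_i(P_n)\ge\varphi^{E-n},\qquad E=\sum_{j<n/2}(n-2j)\binom nj=n\binom{n-1}{\lfloor (n-1)/2\rfloor}\sim2^n\sqrt{\frac n{2\pi}} .$$

By the Cauchy-Binet formula, the squares of the minors of order $k-1$ sum to at least the square of this product. There are at most $4^{2^n}$ such minors. Hence $s\ge(E-n)\log_2\varphi-2^n$. Finally $(\log_2\varphi)/\sqrt{2\pi}>0.276$. ∎

**Corollary 2.** The least cost of a positive M-algorithm for plausibility is $2^nn^{1/2+o(1)}$. It is smaller than that of belief by a factor $n^{1/2-o(1)}$.

## 5. Application

### 5.1 Statement of the problem

Dempster's rule, without normalization, combines two distributions into

$$(m_1\otimes m_2)(C)=\sum_{X\cap Y=C}m_1(X)\,m_2(Y).$$

[Kennes & Smets 90] compute the plausibility function of this combination in $O(n2^n)$ operations, using subtraction. We consider *positive circuits*, built from additions, multiplications and non-negative constants.

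A *box* is a function $f(X)g(Y)h(A)$ in which $f,g,h$ take the values 0 and 1.

### 5.2 Belief functions

**Theorem 6.** A positive circuit computing $\mathrm{bel}_{m_1\otimes m_2}$, or $m_1\otimes m_2$ itself, has at least $3^{n-1}$ multiplications.

*Proof.* It suffices to treat belief, which is obtained from the masses by additions. The outputs are bilinear and nothing cancels. So each useful product of two non-constant factors multiplies a linear form in $m_1$ by a linear form in $m_2$. Each output is a non-negative combination of such products.

Fix $\omega\in\Omega$ and let $T_1,T_2,T_3\subseteq\Omega-\{\omega\}$. The term $m_1(\Omega-T_1)\,m_2(\Omega-T_2)$ occurs in $\mathrm{bel}(T_3\cup\{\omega\})$ exactly when the $T_i$ cover $\Omega-\{\omega\}$.

Suppose that one product supplies these terms for two ordered partitions $(T_i)$ and $(T_i')$, with empty parts allowed. It then also supplies the term for $(T_1',T_2,T_3)$, so $T_1\subseteq T_1'$. By symmetry $T_1=T_1'$, and likewise $T_2=T_2'$. The $3^{n-1}$ partitions thus need distinct products. ∎

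### 5.3 Plausibility functions

**Theorem 7.** A positive circuit with rational constants computes $\mathrm{Pl}_{m_1\otimes m_2}$ in $O(587^{n/6})=O(2.9^n)$ operations.

*Proof.* In this proof $D_k(X,Y,A)=[X\cap Y\cap A=\emptyset]$ on $k$ elements, and $J=1$. We must compute

$$\sum_{X,Y}(J-D_n)(X,Y,A)\,m_1(X)\,m_2(Y)\qquad\text{for every }A.$$

On one element, $D_1$ is a sum of three boxes, according to the first of $X,Y,A$ that misses the element. So $D=D_3$ is a sum of 27 boxes. Splitting on the first common element shows that $P=J-D$ is a sum of $1+3+9=13$ boxes. On six elements we have the two identities

$$D_6=\tfrac12J\otimes D+\tfrac12(D-P)\otimes(J-P),$$
$$J=\tfrac12J\otimes D+\tfrac12(D+P)\otimes(J+P).$$

Expanded, their right sides involve the same $27+40\cdot14=587$ boxes $\beta_b$. So there are signs $e_b$ with $D_6=\frac12\sum_be_b\beta_b$ and $J=\frac12\sum_b\beta_b$.

Pad $\Omega$ so that $n=6t$, giving mass zero to the new sets. Take the $t$th tensor power of both identities and form their difference:

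$$J-D_n=2^{1-t}\sum_{e_{b_1}\cdots e_{b_t}=-1}\beta_{b_1}\otimes\dots\otimes\beta_{b_t}.$$

No negative coefficient remains.

Write $\beta_b=f_b(X)g_b(Y)h_b(A)$, and regard $f,g,h$ as $587\times64$ matrices. Compute $f^{\otimes t}m_1$ and $g^{\otimes t}m_2$. Multiply them entry by entry, keeping only the entries of sign $-1$. Then apply the transpose of $h^{\otimes t}$ and scale by $2^{1-t}$. Applied one factor at a time, each tensor power takes $O(\sum_{j\le t}587^j64^{t-j})=O(587^t)$ additions. Finally $587<2.9^6$. ∎

### 5.4 Comparison between belief and plausibility

The table counts operations without subtraction, with positive constants allowed.

| Transform | At least | At most |
|---|---|---|
| $m\to\mathrm{bel}$ | $n2^{n-1}-n$ | $n2^{n-1}-n$ |
| $m\to\mathrm{Pl}$ | $0.27\cdot2^n\sqrt n$ for large $n$ | $2^nn^{1/2+o(1)}$ |
| $(m_1,m_2)\to\mathrm{bel}$ | $3^{n-1}$ | $O(3^n)$ |
| $(m_1,m_2)\to\mathrm{Pl}$ | $2^n-1$ | $O(2.9^n)$ |

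The upper bound of the third row holds because $[X\cap Y=C]$ is a sum of three boxes on each element. The lower bound of the last row counts the distinct non-zero outputs.

## Conclusions

Belief and plausibility are one subtraction apart at each set, but they have different complexities when subtraction is forbidden. The zeros of the belief matrix force one addition per arrow of the Hasse graph. The plausibility matrix has so many ones that it can absorb the negative terms of a faster algorithm.

The constants hidden in Theorem 3 are enormous, and we do not propose it for practical frames. Its fractional weights are also essential to our proof. For M-algorithms of unweighted graphs, we know only that the cost of plausibility lies between $\Omega(2^n\sqrt n)$ and $O(n2^n)$. The exact growth rate for the plausibility of a combination, between 2 and 2.9, also remains open.
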